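\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Div}{Div}

\begin{document}

\title{Route choice with queues: a sharp $\ln N$ law\\ for nondegenerate Nesterov--de Palma equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
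On a fixed network, $N$ drivers revise their routes at rate $\lambda$, by best response or by logit choice with noise $\gamma$. The queueing delay on each link starts bounded and changes in proportion to the excess of its flow over its capacity. We assume that some feasible flow uses every route. Suppose that the noiseless Nesterov--de Palma equilibrium has unique link flows, unique delays and at least one queue. We prove that, for small $\gamma$, the worst-case time for the bottleneck flows and the delays to reach equilibrium is $\lambda^{-1}\bigl(\ln N+\frac12\ln\min\{N,1/\gamma\}+O(1)\bigr)$. For best response the leading term is $\frac32\lambda^{-1}\ln N$, whatever the speed of the queues. If the route flows are unique too and $\gamma\le c/\ln N$, the process has a total variation cutoff at this time, with a bounded window. Without uniqueness we prove an $O(\ln N)$ bound on the time to approach the set of equilibria. This bound also covers the two-stage model with capacities, and it needs no separation of time scales.
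\end{abstract}

\section{Introduction}
Equilibrium models of road traffic go back to \cite{beckmann}, where the travel time on a link is a function of its flow. Nesterov and de Palma \cite{ndp} replaced this function by a capacity. Their delays are Lagrange multipliers, which they interpret as waiting times in queues. Wilson's origin-destination model \cite{wilson} also has multipliers, namely rents and wages. Gasnikova, Gasnikov, Kholodov and Zukhba \cite{source} ask whether such equilibria result from natural behaviour of $N$ drivers, and how long this takes. For Beckmann's model they state a bound of order $\ln N$, arguing from reversibility and Cheeger's inequality, and they observe a law $c_1+c_2\ln N$ in simulations. They do not determine $c_2$. The Nesterov--de Palma model appears there only as a limit of steep cost functions. Rents and wages are inputs to the dynamics, and routes are assumed to be revised much faster than locations.

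In this paper the process generates the multipliers itself: a delay, or a rent, grows while demand exceeds capacity and shrinks otherwise. The resulting Markov process is not reversible, and for small noise it oscillates. Throughout, the network is fixed, the initial delays are bounded, and some feasible flow uses every route.

The main result is Theorem~\ref{Th:main}. Assume that the noiseless equilibrium has unique link flows and delays, which is the generic case, and at least one queue. For small noise $\gamma$, the worst-case time to reach equilibrium is
\[
\lambda^{-1}\Bigl(\ln N+\tfrac12\ln\frac1{\gamma+1/N}+O(1)\Bigr).
\]
So $\lambda c_2=1$ for a fixed small $\gamma$, $\lambda c_2=1+a/2$ for $\gamma=N^{-a}$ with $0<a\le1$, and $\lambda c_2=3/2$ for best response. The network and the speed of the queues affect only the bounded term. For comparison, flows under frozen travel times come within $N^{-1/2}$ of their limit in time $\frac12\lambda^{-1}\ln N$. If the equilibrium route flows are unique and $\gamma\le c/\ln N$, the same formula gives the total variation mixing time at every level of accuracy.

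The second result, Theorem~\ref{Th:two}, needs no uniqueness. The process comes within $O(N^{-1/2})$ of the set of equilibria in time $O(\ln N)$, and in time $\frac32\lambda^{-1}\ln N$ under best response. This holds also for the two-stage model with capacities \cite{kub}, for any ratios between the speeds of route choice, relocation, queues and rents.

The queue law is Vickrey's \cite{vickrey}, applied link by link as in congestion control \cite{low}. For infinite populations, the stability of related dynamics has been proved with gap functions \cite{hs}, with squared excess demands \cite{fp,mqo}, and under separated time scales \cite{como}. The exponent $2/3$ is known for damped inertial gradient systems \cite{acr,aad}. Our Lyapunov function combines these ideas. The finite-population mixing results for congestion games that we know concern reversible chains without queues \cite{kleer,tanaka}. In particular, \cite{tanaka} proves cutoff with the constant $1/2$ for identical resources. See \cite{bbl} for cutoff derived from contraction and concentration.

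The main difficulty is the upper bound in total variation. Under best response the force is discontinuous, and near equilibrium there are about $\sqrt N$ oscillations per unit of time. We have no formula for the stationary law and no contracting coupling. We prove a minorization that is uniform in the frequency. It uses Serre's compensated integrability \cite{serre}, and an argument of De Giorgi type modelled on the theory of hypoelliptic diffusions \cite{gimv,bl,aamn}. The closest of these works is \cite{bl}, which treats smooth diffusions with weak damping and weak noise.

\section{Traffic assignment with queues. Problem statement}\label{sec:model}
Let $E$ be the set of links of a directed network. An origin-destination pair $w$ has demand $d_w>0$, with $\sum_wd_w=1$, and a finite set $P_w$ of routes. The route flows range over
\[
X=\Bigl\{x\ge0:\ \sum_{p\in P_w}x_p=d_w\ \text{ for all }w\Bigr\}.
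\]
The link flows are $f=\Theta x$, where $\Theta$ is the link-route incidence matrix. Link $e$ has capacity $\bar f_e>0$, and $v=v(x)=\Theta x-\bar f$ is the excess flow. Route $p$ has free-flow time $\bar T_p$, usually a sum of link times $\bar t_e$. Under delays $q\in\R^E_+$ it takes time $T_p(q)=\bar T_p+\sum_{e\in p}q_e$.

\textbf{Nesterov--de Palma model.} For $\gamma\ge0$ the equilibrium flows are the solutions of
\begin{equation}\label{eq:ndp}
F(x)=\langle\bar T,x\rangle+\gamma\sum_px_p\ln x_p\ \longrightarrow\ \min_{x\in X:\ v(x)\le0}.
\end{equation}
The equilibrium delays are the multipliers of the constraints $v\le0$. We use three assumptions.
\begin{itemize}
\item[(A)] Some feasible $x^\circ$ has all coordinates positive.
\item[(B)] For $\gamma=0$ the equilibrium link flows $f^*$ and delays $q^*$ are unique, and $S=\{e:q_e^*>0\}$ is not empty.
\item[(C)] For $\gamma=0$ the equilibrium route flows $x^*$ are unique.
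\end{itemize}
Assumption (A) holds if some flow leaves spare capacity on every link, and it guarantees that multipliers exist. The uniqueness in (B) holds for almost all feasible $(\bar t,\bar f)$. Indeed, the optimal value is concave in $\bar t$ and convex in $\bar f$, and $f^*$ and $-q^*$ are its supergradients and subgradients. Assumption (C) is a real restriction. It fails, for instance, if two pairs $w$ both split between the same two road segments.

All three assumptions hold for the following version of the Braess network used in \cite{source}. The two congestible roads take time $0$ and have capacity $c\in(\frac12,1)$. The two long roads take time $45$, the shortcut takes time $0$, and these three have capacity above $1$. Then both delays equal $45$, and $x^*=(1-c,\,1-c,\,2c-1)$.

\textbf{Population dynamics with queues.} Pair $w$ has $Nd_w$ drivers, which we take to be an integer, and each driver carries flow $1/N$. Each driver has an independent Poisson clock of rate $\lambda$. When it rings, she takes route $p\in P_w$ with probability $\beta_p(q)\propto\exp(-T_p(q)/\gamma)$. For $\gamma=0$ she takes the first shortest route in a fixed order. The delays obey
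\begin{equation}\label{eq:queue}
\dot q_e=\kappa_e\tilde v_e,\qquad
\tilde v_e=\begin{cases}v_e,&q_e>0,\\ \max\{v_e,0\},&q_e=0,\end{cases}
\end{equation}
with arbitrary speeds $\kappa_e>0$. A point queue has $\kappa_e=1/\bar f_e$. As in the static model, a route loads all its links at once, so propagation along the route is ignored.

We fix $M$ and call an initial state $(x,q)$ \emph{admissible} if $|q|\le M$. Constants may depend on $M$, the network data and the rates, but never on $N$. In the next theorem and its proof they do not depend on $\gamma$ either. Under (B) and for small $\gamma$, the equilibrium delays $q^\gamma$ are unique (Lemma~\ref{lem:shape}). Put
\[
\Err=\sum_{e\in S}(f_e-\bar f_e)^2+\frac{|q-q^\gamma|^2}{|q-q^\gamma|+\gamma},\qquad
\Gamma=\gamma+\frac1N,\qquad T_N=\ln N+\frac12\ln\frac1\Gamma ,
\]
with $0/0=0$. For best response, $\Err=O(1/N)$ means that the bottleneck flows are within $O(N^{-1/2})$ of equilibrium and the delays are within $O(1/N)$.

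\begin{theorem}\label{Th:main}
Assume (A), (B) and $M>|q^*|$. There are $\gamma_0,c_0>0$ such that the following holds for every $\sigma\in(0,1)$ and all large $N$, uniformly in $0\le\gamma\le\gamma_0$.

\textup{(a)} There are $L,s$ such that, from every admissible state,
\[
\PP\bigl(\Err(t)\le L/N\bigr)\ge1-\sigma\qquad\text{whenever }\lambda t\ge T_N+s.
\]
Conversely, for every $L$ there is $s$ such that, from some admissible state,
\[
\PP\bigl(\Err(t)>L/N\ \text{ for all }t\text{ with }\lambda t\le T_N-s\bigr)\ge1-\sigma.
\]

\textup{(b)} Assume also (C) and $\gamma\le c_0/\ln N$. Then the process $(x,q)$ has a unique stationary law $\pi$. Let $T_{mix}(\sigma)$ be the first time at which its law is within total variation distance $\sigma$ of $\pi$ from every admissible state. Then
\[
|\lambda T_{mix}(\sigma)-T_N|\le C_\sigma .
\]
\end{theorem}

Informally, the delays move like a particle with friction $\lambda$ in the potential of the dual problem. This potential is a cone whose tip is rounded at scale $\gamma$. The energy decays at rate $2\lambda/3$ in the cone and at rate $\lambda$ in the tip, until the noise stops it at level $1/N$. Accordingly $T_N=\frac32\ln(1/\Gamma)+\ln(N\Gamma)$. We prove the theorem in Sections~\ref{sec:time} and~\ref{sec:mix}. The global estimate that it needs holds for the two-stage model as well, so we begin there.

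\section{Two-stage traffic assignment model}\label{sec:two}
Split each $P_w$ into groups $\alpha$, and put $y_\alpha=\sum_{p\in\alpha}x_p$ and $T_\alpha(q)=\min_{p\in\alpha}T_p(q)$. In \eqref{eq:ndp} take
\[
F(x)=\langle\bar T,x\rangle+\gamma\sum_\alpha y_\alpha\ln y_\alpha .
\]
At rate $\lambda$ a driver chooses a group by logit choice from the times $T_\alpha(q)$ (by best response if $\gamma=0$), and takes a shortest route in it. At rate $\lambda'\ge0$ she moves to a shortest route of her present group. The delays obey \eqref{eq:queue}. Section~\ref{sec:model} is the case where each group is one route.

To obtain the two-stage model, add a fictive origin and a fictive destination as in \cite{source}. Join the first to each real origin $i$ by a link of capacity $L_i$. Join each real destination $j$ to the second by a link of capacity $W_j$. Here $\sum L_i=\sum W_j=1$, so a feasible flow saturates these links. The groups are the pairs $(i,j)$, and $y$ is the origin-destination matrix. On the fictive links $q$ is a rent or a wage cut. Thus $\lambda$ is the rate of relocation and $\lambda'$ is the rate of route choice. Assumption (A) holds if each origin is connected to each destination and some feasible flow leaves spare capacity on every real road.

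Let $F^*$ be the optimal value, and let $X^*$ and $Q^*$ be the sets of equilibrium flows and multipliers.

\begin{theorem}\label{Th:two}
Assume (A) and fix $\gamma\ge0$. There is $a\ge0$, independent of $\lambda,\lambda',\kappa$ and equal to $0$ if $\gamma=0$, such that for large $N$, every admissible state and all $t\ge0$,
\[
\EE\bigl[\dist(x(t),X^*)^2+\dist(q(t),Q^*)^2\bigr]\le C\Bigl(e^{-\theta\lambda t}+\frac1N\Bigr),
\qquad\theta=\frac2{3+a\lambda/\min_e\kappa_e}.
\]
\end{theorem}

From now on we rescale time so that $\lambda=1$. Let $\Lambda(x,q)=F(x)+\langle q,v(x)\rangle$. Let $b=b(q)\in X$ be the expected flow if every driver chooses afresh. It minimizes $\Lambda(\cdot,q)$ over $X$. Define the nonnegative functions
\begin{gather*}
V=F^*-\Lambda(b,q),\qquad G=\Lambda(x,q)-\Lambda(b,q),\qquad G'=\sum_\alpha\sum_{p\in\alpha}x_p(T_p-T_\alpha),\\
K=\frac12\sum_e\kappa_e\tilde v_e^2,\qquad R=\min_{\hat q\in Q^*}\frac12\sum_e\frac{(q_e-\hat q_e)^2}{\kappa_e},\qquad \Pi=\Lambda(x,\hat q)-F^*,
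\end{gather*}
where $\hat q$ is the minimizer in $R$. The function $V(q)$ is convex and Lipschitz, and its zeros in $\R^E_+$ form $Q^*$. We write $\nabla V$ for its subgradient $-v(b)$. Our Lyapunov function is
\[
\cY=\cW+\tfrac29R,\qquad\text{where}\quad\cW=K+\tfrac13V+\tfrac23G+\lambda'G'.
\]
We write $\cL$ for the drift, which is the derivative between revisions plus the expected rate of change through revisions. The function $K$ also jumps down when a queue empties, which only helps in upper bounds.

\begin{lemma}\label{lem:drift}
We have $\cL\cY\le-\frac23\cW+C/N$ and $\Pi\le C\cY$. A revision changes $\cY$ by at most $C\sqrt{1+\cY}\,\ln N/N$. The squares of these changes accumulate at expected rate at most $C(1+\cY\ln^2N)/N$. The constants are uniform for bounded $\gamma$.
\end{lemma}
\begin{proof}
The drift of $x$ is $b-x+\lambda'(b'-x)$, where $b'$ puts the flow of each group on its shortest route. At almost every time, the derivative of a convex function along the Lipschitz path $q(t)$ can be computed with any subgradient. Also $\partial K/\partial v=\dot q$ and $\langle\dot q,v\rangle=2K$. Hence
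\begin{gather*}
\cL V=-\langle\dot q,v(b)\rangle,\qquad
\cL G'=\langle\dot q,v-v(b')\rangle-(1+\lambda')G',\\
\cL K\le\langle\dot q,v(b)\rangle-2K+\lambda'\langle\dot q,v(b')-v\rangle+C/N,
\end{gather*}
and so $\cL(K+V+\lambda'G')\le-2K-\lambda'G'+C/N$.

Put $h=1/N$. Consider one group, with flow $y$ under $x$ and $y^b$ under $b$. The up and down jump rates of $y$ are $Ny^b$ and $Ny$, both reduced by the same nonnegative amount. By convexity,
\[
\cL(y\ln y)\le y^b\bigl(1+\ln(y+h)\bigr)-y(1+\ln y)+h\le y^b\ln y^b-y\ln y+2h .
\]
The rest of $\Lambda$ is linear in $x$. Since $G-V=\Lambda(x,q)-F^*$, we obtain $\cL(G-V)\le2K-G+C/N$. Finally,
\begin{equation}\label{eq:R}
\cL R=\langle q-\hat q,\tilde v\rangle\le\langle q-\hat q,v\rangle=G-V-\Pi ,
\end{equation}
because $\tilde v_e\ne v_e$ only when $q_e=0$ and $v_e<0$. Add the three estimates with weights $1,\frac23,\frac29$:
\[
\cL\cY\le-\tfrac23K-\tfrac29V-\tfrac49G-\lambda'G'+C/N\le-\tfrac23\cW+C/N .
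\]
Inequality \eqref{eq:R} also gives $\Pi\le G+2\sqrt{RK}\le C\cY$.

By (A), $G(x^\circ,q)\le C+V(q)$. So the times of two routes of one pair $w$ differ by at most $C(1+V)\le C\sqrt{1+\cY}$. Apart from the entropy, a revision therefore changes $\cY$ by at most $Ch\sqrt{1+\cY}$. A step between $y$ and $y+h$ changes $y\ln y$ by at most $h(1+|\ln(y+h)|)$. Down steps contribute $O(h)$ to the rate of squared changes, and so do up steps when $y\ge y^b/2$. If $y<y^b/2$, then $G\ge\gamma\bigl(y\ln(y/y^b)-y+y^b\bigr)\ge c\gamma y^b$, and up steps contribute $O(hG\ln^2N)$.
\end{proof}

\begin{lemma}\label{lem:exp}
Suppose that
\begin{equation}\label{eq:eb}
\dist(q,Q^*)^2\le aV+CV^2\quad\text{on }\R^E_+,
\end{equation}
and let $\theta$ be as in Theorem~\ref{Th:two}. For a large constant $A$, the function $\Phi=\cY\exp(A\sqrt{1+\cY})$ satisfies
\begin{equation}\label{eq:Phi}
\cL\Phi\le-\bigl(\theta-CN^{-1}\ln^2N\bigr)\Phi+C/N .
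\end{equation}
For large $N$ and admissible states, $\EE\cY(t)\le C(e^{-\theta t}+1/N)$.
\end{lemma}
\begin{proof}
Since $V\le3\cW$, \eqref{eq:eb} gives $\cY\le\frac2{3\theta}\cW+C\cW^2$. Using $\cW\le\cY$, we get
\[
\theta-\frac{2\cW}{3\cY}\le C\min\Bigl\{1,\frac{\cW^2}{\cY}\Bigr\}\le\frac{C\cW}{\sqrt{1+\cY}} .
\]
Regard $\Phi$ as a function of $\cY$. Then $\Phi'/\Phi=1/\cY+A/(2\sqrt{1+\cY})$, so $\frac23\cW\Phi'\ge\theta\Phi$ for large $A$. Also $\Phi'\le C(1+\Phi)$ and $|\Phi''|\le C(1+\Phi)/(1+\cY)$. Taylor's formula and Lemma~\ref{lem:drift} give \eqref{eq:Phi}. Gronwall's inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:two}]
We use Hoffman's bound \cite{hoffman}: the distance to a nonempty polyhedron is at most a constant times the violation of its inequalities. For $\gamma=0$ the function $V$ is convex and piecewise linear, so $\dist(q,Q^*)\le CV$. This is \eqref{eq:eb} with $a=0$.

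For $\gamma>0$ the equilibrium group flows $y^*$ are unique and positive. We have $V=\ell+\gamma\sum_\alpha y^*_\alpha\ln(y^*_\alpha/y^b_\alpha)$, where
\[
\ell(q)=F^*+\langle q,\bar f\rangle-\sum_\alpha y_\alpha^*\bigl(T_\alpha(q)+\gamma\ln y^*_\alpha\bigr).
\]
Here $\ell(q)\ge F^*-\Lambda(x,q)\ge0$ for any $x\in X^*$. Let $\ell_1(q)$ be the largest difference of the numbers $T_\alpha(q)+\gamma\ln y_\alpha^*$ within one pair $w$. Then $V\ge\ell+c\min\{1,\ell_1^2\}$. The function $\ell+\ell_1$ is piecewise linear and vanishes exactly on $Q^*$. On each of its finitely many pieces, either it has a positive minimum or Hoffman's bound applies. So $\dist(q,Q^*)\le C\sqrt V$ when $V$ is small. For the other $q$, convexity along the segment to the nearest point of $Q^*$ gives $\dist(q,Q^*)\le CV$. This proves \eqref{eq:eb}.

By Lemma~\ref{lem:exp}, it remains to show that $\dist(x,X^*)\le C\sqrt\cY$ when $\cY\le1$. The optimality conditions show that $Q^*$ is a polyhedron. Write $\hat q=q'+q''$, where $q'$ is in the convex hull of its vertices and $q''\ge0$ is a recession direction. Since $\Lambda(x,q'+sq'')\ge F^*$ for all $s\ge0$, we have $\langle q'',v\rangle\ge0$. Therefore
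\[
F(x)-F^*\le\Pi-\langle q',v\rangle\le C\sqrt\cY .
\]
Here we used $|v_e|\le C\sqrt K$ if $q_e>0$, and $q'_e\le\hat q_e\le C\sqrt R$ if $q_e=0$. Moreover $v_e\le C\sqrt K$ for all $e$. If $\gamma>0$, Pinsker's inequality gives $\Pi\ge c|y-y^*|^2$, and the entropy term at $y$ is at least its value at $y^*$ minus $C|y-y^*|$. So $x$ violates the linear conditions that define $X^*$ by at most $C\sqrt\cY$, and Hoffman's bound finishes the proof.
\end{proof}

\section{Time to reach equilibrium}\label{sec:time}
We return to the model of Section~\ref{sec:model}, where $G'=0$, and assume (A) and (B). A solvable linear program has a strictly complementary pair of solutions \cite{gt}. Hence $f_e^*<\bar f_e$ for $e\notin S$. We write $u=q-q^\gamma$ and regard $\R^S$ as a subspace of $\R^E$.

\begin{lemma}\label{lem:shape}
For small $\gamma$ the vector $q^\gamma$ is unique, lies in $\R^S$ and equals $q^*+O(\gamma)$. On $\R^E_+$,
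\begin{equation}\label{eq:low}
V\ge c|u|^2/(|u|+\gamma).
\end{equation}
For $u\in\R^S$ with $|u|\le c$ we have $V\le\langle u,\nabla V\rangle\le V+C\gamma$. If $\gamma>0$, then also
\begin{equation}\label{eq:tip}
|\nabla_SV|\le C\min\{1,|u|/\gamma\},\qquad|\langle u,\nabla V\rangle-2V|\le CV^{3/2}\gamma^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $V_0$ be the function $V$ for $\gamma=0$. Then $V=V_0+O(\gamma)$ and $V_0\ge c|q-q^*|$ on $\R^E_+$, so any equilibrium $q^\gamma$ is $q^*+O(\gamma)$. The equilibrium flow $x^\gamma$ is feasible and $O(\gamma)$-optimal for the linear program. So its link flows are $f^*+O(\gamma)$, and $q_e^\gamma=0$ for $e\notin S$.

Let $\gamma>0$, and let $g(s)$ be the value of $V$ at distance $s$ along a ray from $q^\gamma$ into $\R_+^E$. Then $g(0)=0\le g'(0)$. Since $\gamma g''$ and $-\gamma^2g'''$ are weighted sums of second and third central moments of bounded variables, $0\le g''\le C/\gamma$ and $|g'''|\le Cg''/\gamma$. For a large constant $C_1$ we have $g(C_1\gamma)\ge\gamma$. On $[0,C_1\gamma]$ the function $g''$ varies by a bounded factor, so $g(s)\ge cs^2/\gamma$ there. Beyond that, $g(s)\ge s/C_1$ by convexity. This proves \eqref{eq:low} and uniqueness.

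Along $\R^S$ we have $g'(0)=0$. So \eqref{eq:tip} follows from \eqref{eq:low} and Taylor's formula if $|u|\le\gamma$, and from \eqref{eq:low} and the Lipschitz bound otherwise. Finally, $V_0(q^*+\cdot)$ is positively homogeneous near $0$. Convexity gives $V(q)\le\langle u,\nabla V\rangle\le V(q+u)-V(q)=V(q)+O(\gamma)$.
\end{proof}

By \eqref{eq:low}, inequality \eqref{eq:eb} holds with $a=C\gamma$. So Lemma~\ref{lem:exp} applies with $\theta=\frac23-O(\gamma)$, uniformly in small $\gamma$. In particular, for $s\ge0$,
\begin{equation}\label{eq:phase1}
\EE\,\cY\bigl(\tfrac32\ln(1/\Gamma)+s\bigr)\le C\bigl(\Gamma e^{-s/2}+1/N\bigr).
\end{equation}

\textbf{The local regime.} Fix a small $\eta>0$. If $\cY\le2\eta$, then $q$ is within $C(\sqrt\eta+\gamma)$ of $q^*$. The flow $x$ then satisfies the optimality conditions of the linear program up to the same error, so it is that close to a solution. Thus $q_e>0$ on $S$ and $v_e\le-c$ outside $S$. Call the state \emph{local} if $\cY\le2\eta$ and $q\in\R^S$.

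Suppose that $\cY\le\eta$ at some time. By Lemma~\ref{lem:drift} and Doob's inequality, $\cY$ stays below $2\eta$ for a further time $3\ln N$ with probability $1-o(1)$. The queues outside $S$ empty during the first unit of this time. By Lemma~\ref{lem:exp}, for every $\sigma$ there is therefore $t_0$ such that
\begin{equation}\label{eq:local}
\PP\bigl(\text{the state is local throughout }[t_0,3\ln N]\bigr)\ge1-\sigma .
\end{equation}

In local states put $H=K+V$ and $I=\langle u,v\rangle$. Then $H\asymp\Err$, and
\[
\cL H=-2K+O(1/N),\qquad\cL I=2K-I-\langle u,\nabla V\rangle,\qquad|I|\le CH\sqrt{H+\gamma}\le H/10 .
\]
Let $H_1=H+\frac23I$ and $H_2=H+\frac12I$. Lemma~\ref{lem:shape} gives
\begin{align}
\cL H_1&=-\tfrac23H_1+O\bigl(H_1^{3/2}+\Gamma\bigr),\label{eq:H1}\\
\cL H_2&=-H_2+O\bigl(H_2^{3/2}\gamma^{-1/2}+1/N\bigr)\qquad(\gamma>0),\label{eq:H2}\\
\cL H_2&\le-\tfrac13H_2+C/N.\label{eq:H3}
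\end{align}
The jumps of $H_1$ and $H_2$ are at most $C(\sqrt H+1/N)/N$. So their squares accumulate at expected rate at most $C(H+1/N)/N$.

\begin{lemma}\label{lem:track}
Let $\mu\in[\frac23,1]$. Suppose that, up to a stopping time $\tau$, a process $Z\ge0$ has drift $-\mu Z+O(Z^{3/2}a_1^{-1/2}+a_2)$, and its martingale part has variance rate $O(a_2Z+a_2^2)$. There are $\eta_0\in(0,1)$ and $C$, depending only on the implied constants, with the following property. If $Z(0)\le\eta_0a_1$ and $Z(0)e^{-\mu T}\ge La_2$, then with probability at least $1-C/L$,
\[
\tfrac12\le e^{\mu t}Z(t)/Z(0)\le2\qquad\text{for all }t\le\min\{T,\tau\}.
\]
\end{lemma}
\begin{proof}
We may assume that $L$ is large. Stop $e^{\mu t}Z(t)/Z(0)$ when it leaves $[\frac12,2]$. Its accumulated drift is at most $C(\sqrt{\eta_0}+1/L)\le\frac14$ in absolute value. Its martingale part has variance at most $C/L$. Apply Doob's inequality.
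\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:main}(a)]
Each exceptional event below has probability as small as we wish once $L$, $L_1$ and $s$ are large.

\emph{Upper bound.} When $\cY\le\eta$ we have $\Err\le C\cY$. So \eqref{eq:phase1} settles the case $N\gamma\le L_1$, and Lemma~\ref{lem:exp} settles all $t\ge3\ln N$. Let $N\gamma>L_1$. By \eqref{eq:phase1} and \eqref{eq:local}, at time $t_1=\frac32\ln(1/\Gamma)+s$ the state is local and $H_2\le\eta_0\gamma$. Apply Lemma~\ref{lem:track} to \eqref{eq:H2}, with $a_1=\gamma$, $a_2=1/N$ and $\tau$ the exit time from the local states. It shows that $H_2\le2L/N$ at some time no later than $t_1+\ln(N\gamma)\le T_N+s$. By \eqref{eq:H3}, the expectation of $H_2$, on the event that the state has stayed local, is at most $CL/N$ at all later times. Markov's inequality and \eqref{eq:local} complete this part.

\emph{Lower bound.} Start from a rounded solution $x$ of the linear program, and from $q^*$ with one positive coordinate raised by a small constant. If $\gamma_0$ is small, this state is admissible and local, $\cY\le\eta$, and $c\le H_1\le\eta_0$. It stays local until time $3\ln N$ with probability $1-o(1)$. Apply Lemma~\ref{lem:track} to \eqref{eq:H1}, with $a_1=1$ and $a_2=\Gamma$. It gives $H_1\ge L\Gamma/2$ until time $\frac32\ln(c/(L\Gamma))$, a claim that is empty if this number is negative. This is enough if $N\gamma\le L_1$.

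Otherwise wait for the first time at which $H_2\le\eta_0\gamma$. This comes after the time just found, and $H_2\ge\eta_0\gamma/2$ then because the jumps are small. By Lemma~\ref{lem:track} and \eqref{eq:H2}, we have $H_2\ge L/(2N)$ for a further time $\ln(\eta_0N\gamma/(2L))$. The two times add up to $T_N-O(\ln L)$.
\end{proof}

\section{Mixing time}\label{sec:mix}
Now assume also (C) and $\gamma\le c_0/\ln N$. Let $P^*$ be the set of routes that are shortest under $q^*$, and let $k=|S|$. By strict complementarity, $x^*_p>0$ exactly on $P^*$.

Consider the affine space of signed flows on $P^*$ with demands $d$. The map $x\mapsto v_S$ takes it bijectively onto $\R^S$. Indeed, a vector in the kernel would perturb $x^*$ to another solution. A vector orthogonal to the image would perturb $q^*$ to another vector of multipliers. Consequently, for all $x\in X$,
\begin{equation}\label{eq:inj}
|x-x^*|\le C\Bigl(|v_S|+\sum_{p\notin P^*}x_p\Bigr).
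\end{equation}
Near $q^*$, a route outside $P^*$ is chosen with probability at most $e^{-c/\gamma}\le N^{-3}$, if $c_0$ is small. We also take $\eta$ so small that $x_p\ge x_p^*/2$ in local states.

\textbf{An auxiliary process.} Keep only the routes in $P^*$, and let $q$ move in $\R^S$ by $\dot q=\kappa v_S$ with no constraint, where $\kappa$ is the diagonal matrix of speeds. Describe the flow by the vector $n\in\Z^k$ of numbers of drivers, omitting one route for each pair $w$. Allow all $n\in\Z^k$. Let a move from $p$ to $p'\ne p$ have rate $N\hat x_p\beta_{p'}(q)$, where $\hat x_p$ is $x_p$ clipped to $[x_p^*/2,1]$ and $\beta$ now refers to choice within $P^*$. From a local state with $\cY\le\eta$ and all drivers on $P^*$, the two processes can be coupled to agree for any fixed time with probability $1-o(1)$.

Let $\tilde V$ be the function $V$ for the routes $P^*$, defined on $\R^S$ and normalized to have minimum $0$, attained at $\tilde q$. Near $q^*$ it equals $V+O(N^{-3})$. The proof of Lemma~\ref{lem:shape} gives \eqref{eq:low} and the gradient bound in \eqref{eq:tip} for $\tilde V$, on all of $\R^S$. Rescale by
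\[
\omega=\Gamma^{-1/2},\quad z=\sqrt{N/\Gamma}\,\kappa^{-1/2}(q-\tilde q),\quad\xi=\sqrt N\,\kappa^{1/2}v_S,\quad U(z)=N\tilde V(q),\quad\cH=U+\tfrac12|\xi|^2 .
\]
Here $\xi$ is a fixed invertible matrix applied to $(n-Nx^*)/\sqrt N$. Uniformly in $N$ and $\gamma$,
\[
\omega\ge c\sqrt{\ln N},\qquad U(0)=0,\qquad U\ge\frac{c|z|^2}{1+|z|},\qquad|\nabla U|\le C(1+|z|).
\]
The generator is $\cL=\omega\,\xi\cdot\nabla_z+\cJ$, where $\cJ\phi=\sum_\nu r_\nu(z,n)\bigl(\phi(z,n+\nu)-\phi(z,n)\bigr)$ and $\nu$ runs over the finitely many moves. We use three properties of the rates.
\begin{itemize}
\item[(i)] They are at most $CN$, and they change by $O(1)$ when $n$ changes by one move.
\item[(ii)] $\cJ\xi=-\omega\nabla U+O(|\xi|)$. To see this, replace $\hat x$ by $x^*$.
\item[(iii)] For each $z$ there is a basis of $\Z^k$ consisting of moves whose rates are at least $cN$ for all $n$. These are the moves to the most likely route of each pair.
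\end{itemize}
By (i) and (ii), $\cL\cH\le C(1+\cH)$.

Below, $\int$ means integration in $z$ and summation over $n$ with weight $N^{-k/2}$. Adjoints refer to this measure, and $\nabla_j$ is the difference in $n_j$. Let $\chi$ be the probability density proportional to $(1+\cH)^{-2k}$. These densities are uniformly tight, and they are bounded above and below on bounded sets of $(z,\xi)$. By (i), (ii) and Taylor's formula, $\cJ^*\chi=\omega\nabla U\cdot\nabla_\xi\chi+O(\chi)$. The first term cancels the transport term $-\omega\xi\cdot\nabla_z\chi$. So, although $\omega$ is large,
\begin{equation}\label{eq:chi}
|\cL^*\chi|\le C\chi .
\end{equation}

We first show that the process spreads out in bounded time. We use Serre's inequality \cite{serre}. Let $A$ be an integrable field of symmetric positive semidefinite $(k+1)\times(k+1)$ matrices on $\R^{k+1}$, whose row-wise divergence is a finite measure. Then
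\begin{equation}\label{eq:serre}
\int_{\R^{k+1}}(\det A)^{1/k}\le C_k\,\|\Div A\|^{1+1/k},
\end{equation}
where the norm is the total mass.

\begin{lemma}\label{lem:ent}
Start the auxiliary process at a state with $\cH\le L$. There is an event of probability at least $c$, conditionally on which the law at time $1+1/N$ has relative entropy at most $C_L$ with respect to $\chi$.
\end{lemma}
\begin{proof}
The event is that exactly $k$ moves occur during $[0,1/N]$ and that they are linearly independent. By (i) and (iii) its probability is at least $c$. For each sequence of moves, the jump times have density at most $(CN)^k$. The position $z(1/N)$ is an affine function of them, with Jacobian at least $cN^{-k/2}$. So the conditional law has a density bounded by $N^C$.

Restart time here, and let $g_t$ be the density at time $t\in[0,1]$. Since $\cJ^*1\le C$, we still have $g_t\le N^C$. Also $\EE\cH\le C$, so $h(t)=\int g_t\ln g_t\ge\int g_t\ln\chi\ge-C$. It suffices to bound $h(1)$ from above. Transport preserves $h$, and $a\ln(a'/a)\le a'-a-(\sqrt{a'}-\sqrt a)^2$. With $\cJ^*1\le C$ and (iii), this gives
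\begin{equation}\label{eq:diss}
h'\le C-c\cD,\qquad\cD=N\sum_j\int(\nabla_j\sqrt{g_t})^2 .
\end{equation}
We use this in integrated form, which is justified by replacing $\ln g$ with $\ln(g+\epsilon)$ and letting $\epsilon\to0$.

Let $\rho(z)$ be the density of $z$, and let $p_z$ be the conditional law of $n$. Put $B(z)=\sqrt N\sum_j\|\nabla_jp_z\|_1$. By the Cauchy--Schwarz inequality, $\EE B\le C\sqrt\cD$. The sum of the maxima of $p_z$ over all lattice lines in direction $j$ is at most $B/\sqrt N$. This has two consequences.

First, by Jensen's inequality, the Shannon entropy of $n_j$ given the other coordinates is at least $\ln(\sqrt N/B)$. Summing over $j$ gives
\[
\EE[\ln g_t\mid z]\le\ln\rho+k\ln B .
\]
Second, a slab of width $2s$ has $p_z$-probability at most $(2s\sqrt k+1)B/\sqrt N$. So if $B\le\sqrt N/4$, all eigenvalues of $\Cov(\xi\mid z)$ are at least $cB^{-2}$. Call such $z$ good.

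Take a time interval of length between $1/\omega$ and $2/\omega$, and use the fast time $s=\omega t$ on it. Put $A(s,z)=\rho\,\EE[(1,\xi)\otimes(1,\xi)\mid z]$ on this interval, and $A=0$ outside it. Inside the interval,
\[
\Div A=\bigl(0,\ \rho\,\EE[\omega^{-1}\cJ\xi\mid z]\bigr).
\]
Each end contributes mass at most $\EE(1+|\xi|)$. By (ii) and the moment bound, $\|\Div A\|\le C$. Since $\det A=\rho^{k+1}\det\Cov(\xi\mid z)$, inequality \eqref{eq:serre} shows that the average of $\EE[\rho^{1/k}B^{-2};\,z\text{ good}]$ over the interval is at most $C$.

For good $z$ we use $\ln\rho+k\ln B\le k\rho^{1/k}B^{-2}+3kB$. For the other $z$ we use $\ln g_t\le C\ln N\le CB$. Summing over consecutive intervals, we obtain
\begin{equation}\label{eq:avg}
\int_{t_1}^{t_2}h\,dt\le C\int_{t_1}^{t_2}\sqrt{1+\cD}\,dt\qquad\text{whenever }t_2-t_1\ge1/\omega .
\end{equation}
Put $Y(t)=h(t)+C_1(2-t)$ with $C_1$ large. By \eqref{eq:diss}, $Y\ge1$ and $-Y'\ge c(1+\cD)$. Then \eqref{eq:avg} and the Cauchy--Schwarz inequality give $(t_2-t_1)Y(t_2)\le C\sqrt{(t_2-t_1)Y(t_1)}$. So
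\[
Y(2^{-j})\le C2^{j/2}\sqrt{Y(2^{-j-1})}\qquad\text{while }2^{j+1}\le\omega .
\]
Iteration yields $\ln Y(1)\le C+2\omega^{-1}\ln Y(0)$. This is bounded, because $Y(0)\le C\ln N$.
\end{proof}

Next we show that a large set is reached from most states. We use Ne\v cas's inequality \cite{necas}. On a bounded Lipschitz domain and for $1<r<\infty$, it states that $\inf_{c\in\R}\|\psi-c\|_{L^r}\le C\|\nabla\psi\|_{W^{-1,r}}$.

\begin{lemma}\label{lem:pos}
For every $\delta>0$ there is $\epsilon>0$ such that the following holds for large $N$. Let $\chi(\mathcal A)\ge\frac12$, and let $\phi_t$ be the probability that the auxiliary process is in $\mathcal A$ at time $t$, as a function of the initial state. Then $\chi(\phi_1<\epsilon)\le\delta$.
\end{lemma}
\begin{proof}
Otherwise there is a sequence of cases with $N\to\infty$, $\epsilon\to0$ and $\chi(\phi_1<\epsilon)>\delta$. The functions $\psi^{(j)}=\exp(-2^j\phi)$ satisfy $\sum_{j\ge0}\psi^{(j)}(1-\psi^{(j)})\le1$, because the sum telescopes. So for some $j\le\log_2(1/\epsilon)$, the function $\psi=\psi^{(j)}$ has
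\[
\int_0^1\!\!\int\chi\,\psi(1-\psi)\,dt\to0 .
\]
The function $\phi$ is absolutely continuous along the lines of transport and solves $\partial_t\phi=\cL\phi$. By convexity, $\partial_t\psi=\cL\psi-\zeta$ with $\zeta\ge0$. Integrate the equations for $\psi$ and $\psi^2$ against $\chi$, and use \eqref{eq:chi} and (iii). This gives
\[
\int_0^1\!\!\int\chi\Bigl(\zeta+N\sum_j(\nabla_j\psi)^2\Bigr)dt\le C .
\]
It also gives $m'\le Cm$ for $m(t)=\int\chi\psi_t$, while $m(1)\ge\delta/e$. Similarly $\int\chi\phi_t\ge c$, and $\psi\le1-\phi/2$. Hence there is $c_\delta>0$ such that
\begin{equation}\label{eq:mid}
c_\delta\le m(t)\le1-c_\delta\qquad\text{on }[0,1].
\end{equation}

By Markov's inequality we can choose a time interval of length $1/\omega$ on which the averages of the two displayed integrands are $o(1)$ and $O(1)$, respectively. Parametrize it by the fast time $s\in[0,1]$. Fix $D$ so large that the box $\{|z|<D,\ |n-Nx^*|_\infty\le D\sqrt N\}$ has $\chi$-measure at least $1-c_\delta/2$. Let $\bar\psi(s,z)$ be the average of $\psi$ over $n$ in this box.

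We claim that $\psi-\bar\psi\to0$ in $L^1$ on the product of $[0,1]$ and the box. The function $\Psi=3\psi^2-2\psi^3$ satisfies
\[
|\Psi-\psi|\le\psi(1-\psi),\qquad|\nabla_j\Psi|\le6|\nabla_j\psi|\bigl(\psi(1-\psi)+|\nabla_j\psi|\bigr).
\]
By the Cauchy--Schwarz inequality, $\sqrt N\,\nabla_j\Psi\to0$ in $L^1$. The $L^1$ Poincar\'e inequality on a lattice cube of side $2D\sqrt N$ proves the claim.

In fast time, $\partial_s\psi-\xi\cdot\nabla_z\psi=\omega^{-1}(\cJ\psi-\zeta)$. Multiply by a smooth function $\varphi(\xi)$ supported near $0$, and sum over $n$ with weight $N^{-k/2}$. We have $\cJ\psi=\cJ(\psi-\bar\psi)$, and $|\cJ^*\varphi|\le C\omega$ on the box. Since $\omega\to\infty$, the right side tends to $0$ in $L^1(\Omega)$, where $\Omega=(0,1)\times\{|z|<D\}$. Up to a fixed normalizing factor, the left side is
\[
\Bigl(\int_{\R^k}\varphi\,d\xi\Bigr)\partial_s\bar\psi-\Bigl(\int_{\R^k}\xi\varphi\,d\xi\Bigr)\cdot\nabla_z\bar\psi
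\]
plus first derivatives of bounded functions that tend to $0$ in $L^1(\Omega)$. The $k+1$ moments of $\varphi$ can be prescribed freely. Also $L^1(\Omega)$ embeds in $W^{-1,r}(\Omega)$ for $1<r<1+1/k$. Hence $\nabla_{s,z}\bar\psi\to0$ in $W^{-1,r}(\Omega)$.

By Ne\v cas's inequality, $\bar\psi$ tends to a constant along a subsequence. This constant is $0$ or $1$, because $\psi(1-\psi)\to0$. This contradicts \eqref{eq:mid} and the choice of $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:main}(b)]
A law with relative entropy at most $C_L$ gives mass at most $(C_L+\ln2)/\ln(1/\delta)$ to a set of $\chi$-measure at most $\delta$. Choose $\delta$ to make this at most $\frac12$. Lemmas~\ref{lem:ent} and~\ref{lem:pos} then show that, from any state with $\cH\le L$,
\begin{equation}\label{eq:minor}
\PP\bigl(\text{the auxiliary process is in }\mathcal A\text{ at time }2+1/N\bigr)\ge c_L\qquad\text{if }\chi(\mathcal A)\ge\tfrac12 .
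\end{equation}

Now start the original process at a state with $\cY\le L/N$. We claim that at most $CL$ drivers are outside $P^*$. For $\gamma=0$ this follows at once from $\Pi\le C\cY$. For $\gamma>0$,
\[
\Pi=\gamma\sum_p\bigl(x_p\ln(x_p/x_p^\gamma)-x_p+x_p^\gamma\bigr),
\]
and all terms are nonnegative. An occupied route outside $P^*$ has $x_p\ge1/N$ and $x_p^\gamma\le e^{-c/\gamma}$, so it contributes at least $cx_p/2$. This proves the claim.

With probability bounded below in terms of $L$, all these drivers revise within unit time. By \eqref{eq:Phi} and Markov's inequality, we can also require $\cY(1)\le L'/N$ for a suitable $L'$. Outside an event of probability $o(1)$, the state at time $1$ is then local, uses only $P^*$, and has bounded $\cH$. Couple it to the auxiliary process. Any set of auxiliary states, or else its complement, has $\chi$-measure at least $\frac12$. So \eqref{eq:minor} shows that the laws at time $3+1/N$, from any two states with $\cY\le L/N$, are at total variation distance at most $1-c'_L$.

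We apply Harris's theorem in the following form \cite{hm,hms}. Let a Markov kernel $\mathsf P$ and a function $\mathcal V\ge0$ satisfy $\mathsf P\mathcal V\le\frac12\mathcal V+C_0$. Suppose that the transition laws from any two states with $\mathcal V\le5C_0$ are at distance at most $1-c'$. Then there is a unique invariant law $\pi$, and $\pi(\mathcal V)\le2C_0$. The distance to $\pi$ after $j$ steps is at most $C(1+\mathcal V)e^{-cj}$, with constants depending only on $C_0$ and $c'$.

By \eqref{eq:Phi}, the theorem applies to the kernel at time $3+1/N$, with $\mathcal V=N\Phi$. By uniqueness, $\pi$ is stationary in continuous time. Uniformly in $N$ and $\gamma$, we obtain
\begin{equation}\label{eq:harris}
\pi(\cY)\le C/N,\qquad\|\mathrm{Law}(x(t),q(t))-\pi\|_{TV}\le C\bigl(1+N\Phi(x(0),q(0))\bigr)e^{-ct}.
\end{equation}

The first bound gives $\pi(\Err>L/N)\le C/L$. Together with the converse in part (a), this proves the lower bound on $T_{mix}$.

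For the upper bound, start from an admissible state and wait until time $T_N+s\ge\ln N+s$. By \eqref{eq:local} and part (a), the state is local and $H\le L/N$, with probability close to $1$ for large $s$ and $L$. Except with probability $e^{t_0-s}+o(1)$, every driver has revised since $t_0$ and is on $P^*$. Apply \eqref{eq:inj} to $x$ and to $x^\gamma$, and bound the relative entropy in $\Pi$ by the chi-square distance. This gives $\Pi\le C(H+N^{-3})$. Since $G=\Pi+I+V$ and $R\le CV$ in local states, we get $\cY\le CL/N$. By \eqref{eq:harris}, a further bounded time brings the distance below $\sigma$.
\end{proof}

\section{Conclusion}
On a fixed network that satisfies (A), route revisions and queues lead to the Nesterov--de Palma equilibrium in logarithmic time. The same holds for the two-stage model with capacities, at any ratio of time scales. Under (B) and for small noise, the coefficient of $\ln N$ lies between $1/\lambda$ and $3/(2\lambda)$ and does not depend on the network. We have proved cutoff in total variation only under (C) and for $\gamma\le c_0/\ln N$. It remains open without these restrictions. We have also not treated networks that grow with $N$, or queues that restrict the flow reaching later links.

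\begin{thebibliography}{99}
\bibitem{beckmann} M.~Beckmann, C.~B.~McGuire, C.~B.~Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.
\bibitem{ndp} Yu.~Nesterov, A.~de Palma. Stationary dynamic solutions in congested transportation networks: summary and perspectives. \emph{Networks and Spatial Economics} 3, 2003.
\bibitem{wilson} A.~G.~Wilson. \emph{Entropy in Urban and Regional Modelling}. Pion, 1970.
\bibitem{source} E.~Gasnikova, A.~Gasnikov, Ya.~Kholodov, A.~Zukhba. An evolutionary view on equilibrium models of transport flows. arXiv:2301.10831, 2023.
\bibitem{kub} M.~Kubentayeva et al. Primal-dual gradient methods for searching network equilibria in combined models with nested choice structure and capacity constraints. arXiv:2307.00427, 2023.
\bibitem{vickrey} W.~Vickrey. Congestion theory and transport investment. \emph{American Economic Review} 59, 1969.
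\bibitem{low} S.~Low, D.~Lapsley. Optimization flow control I: basic algorithm and convergence. \emph{IEEE/ACM Transactions on Networking} 7, 1999.
\bibitem{hs} J.~Hofbauer, W.~Sandholm. Stable games and their dynamics. \emph{Journal of Economic Theory} 144, 2009.
\bibitem{fp} D.~Feijer, F.~Paganini. Stability of primal-dual gradient dynamics and applications to network optimization. \emph{Automatica} 46, 2010.
\bibitem{mqo} J.~Martinez-Piazuelo, N.~Quijano, C.~Ocampo-Martinez. A payoff dynamics model for generalized Nash equilibrium seeking in population games. \emph{Automatica} 140, 2022.
\bibitem{como} G.~Como, K.~Savla, D.~Acemoglu, M.~Dahleh, E.~Frazzoli. Stability analysis of transportation networks with multiscale driver decisions. arXiv:1101.2220, 2011.
\bibitem{acr} H.~Attouch, Z.~Chbani, H.~Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. \emph{ESAIM: COCV} 25, 2019.
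\bibitem{aad} V.~Apidopoulos, J.-F.~Aujol, C.~Dossal. The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. \emph{SIAM Journal on Optimization} 28, 2018.
\bibitem{kleer} P.~Kleer. Sampling from the Gibbs distribution in congestion games. arXiv:2105.12982, 2021.
\bibitem{tanaka} R.~Tanaka. Cutoff for congestion dynamics and related generalized exclusion processes. arXiv:2502.06071, 2025.
\bibitem{bbl} A.~D.~Barbour, G.~Brightwell, M.~Luczak. Long-term concentration of measure and cut-off. \emph{Stochastic Processes and their Applications} 152, 2022.
\bibitem{serre} D.~Serre. Divergence-free positive symmetric tensors and fluid dynamics. \emph{Annales de l'IHP C} 35, 2018; Compensated integrability. Applications to the Vlasov--Poisson equation and other models of mathematical physics. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} 127, 2019.
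\bibitem{gimv} F.~Golse, C.~Imbert, C.~Mouhot, A.~Vasseur. Harnack inequality for kinetic Fokker--Planck equations with rough coefficients and application to the Landau equation. \emph{Annali della Scuola Normale Superiore di Pisa} 19, 2019.
\bibitem{bl} J.~Bedrossian, K.~Liss. Quantitative spectral gaps for hypoelliptic stochastic differential equations with small noise. \emph{Probability and Mathematical Physics} 2, 2021.
\bibitem{aamn} D.~Albritton, S.~Armstrong, J.-C.~Mourrat, M.~Novack. Variational methods for the kinetic Fokker--Planck equation. \emph{Analysis \& PDE} 17, 2024.
\bibitem{hoffman} A.~J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 1952.
\bibitem{gt} A.~J.~Goldman, A.~W.~Tucker. Theory of linear programming. In \emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956.
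\bibitem{necas} J.~Ne\v cas. Sur les normes \'equivalentes dans $W^{(k)}_p(\Omega)$ et sur la coercivit\'e des formes formellement positives. In \emph{\'Equations aux d\'eriv\'ees partielles}. Presses de l'Universit\'e de Montr\'eal, 1966.
\bibitem{hm} M.~Hairer, J.~Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.
\bibitem{hms} M.~Hairer, J.~Mattingly, M.~Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probability Theory and Related Fields} 149, 2011.
\end{thebibliography}
\end{document}
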